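# A phase transition for the deceptiveness phenomenon in graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a $p\times p$ matrix with an unknown projection structure has a Frobenius confidence ball that covers uniformly and has squared radius of the order of the oracle rate plus $p/n$, where $n$ is the sample size. Belitser and Nurushev left this question open for covariance matrices.

In the first part we give conditions under which such *oracle balls* exist, and a comparison inequality that yields lower bounds. In the second part we treat three models.

- For Gaussian covariance matrices of bounded operator norm, oracle balls exist for all $n$ and $p$.
- For zero-field Ising models of $\ell_1$-width at most $\lambda$, they exist for all $n$ and $p$ if and only if $\lambda<1$. For $\lambda\ge1$ they still exist if $n\gtrsim p\log p$, with errors measured in the norm of the local fields. For $\lambda\ge 1$ and $p\ge n^{12}$, the squared radius must be inflated by a factor of order at least $n^{1/6}$.
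- For Gaussian precision matrices with spectrum in $[1/\kappa,1]$, they exist if $\kappa$ is bounded or $n\ge64p$, and they do not exist if both $\kappa$ and $p/n$ diverge. If $\kappa\ge p\ge n^8$, uniform coverage forces a radius of the order of the diameter of the whole model, even at some graphs with at most $p$ edges.

All negative results assume $n\gtrsim\log p$.

# Part I. Theory

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $p$-dimensional vectors with law $\mathbb P_\theta$. The parameter $\theta\in\Theta$ is a covariance matrix, a precision matrix, or the interaction matrix of an Ising model.

As in Belitser and Nurushev [3], structure is described by a finite family of linear spaces $\{\mathbb L_I,\ I\in\mathcal I\}$ with projections $\mathrm P_I$ and complexities $\rho(I)$. We normalize the complexities so that
$$\rho(I)\ge 1\vee\dim\mathbb L_I,\qquad \sum_{I\in\mathcal I}e^{-\rho(I)}\le1 .$$
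With $\|\cdot\|$ the Frobenius norm, the *oracle rate* is
$$r^2(\theta)=\min_{I\in\mathcal I}\Big\{\|\theta-\mathrm P_I\theta\|^2+\frac{\rho(I)}n\Big\}.\tag{1.1}$$

Uncertainty quantification (UQ) asks for a confidence ball with radius of order $r(\theta)$. In a sequence model of dimension $N$ and noise level $\sigma$, uniform coverage adds a term $\sigma^2\sqrt N$ to the squared radius [20, 1]. When this term dominates, some *deceptive* parameters must be excluded, for example by the excessive bias restriction (EBR) of [3].

For a matrix, $N=p^2$ and $\sigma^2=1/n$. The extra term is then $p/n$, which is already the cost of estimating the diagonal. On this basis it was suggested in [3] that structured covariance matrices are free of deceptiveness, but the required condition (A4) could not be verified there.

The same count of dimensions applies to every model with pairwise interactions. We show that its prediction is correct for covariance matrices, for weakly dependent graphical models, and for large samples. It fails for strongly dependent graphical models in high dimension.

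## 2. The scope of the paper

### 2.1. Optimality framework

We say that a model has *oracle balls* if, for every family of structures, there are a center $\hat\theta$ and radii $\hat R_M$ such that, for all $\theta\in\Theta$ and $1\le M\le n$,
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|>\hat R_M\big)\le\frac CM,\qquad
\mathbb P_\theta\Big(\hat R_M^2>C\Big(r^2(\theta)+\frac{Mp}n\Big)\Big)\le\frac CM .\tag{2.1}$$
The constant $C$ may not depend on $n$, $p$, $\theta$ or the family. If $\rho\ge p$, as for the banding and sparsity structures of covariance matrices in [3], the radius has the oracle order.

For $\Theta'\subseteq\Theta$, consider Frobenius balls with coverage at least $0.9$ on $\Theta$. Let $\mathcal R(\Theta',\Theta)$ be the infimum of those $R$ for which such a ball has radius at most $R$ with probability at least $0.9$ at each point of $\Theta'$. For large $n$, (2.1) implies
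$$\mathcal R^2(\Theta',\Theta)\lesssim\sup_{\theta\in\Theta'}r^2(\theta)+p/n.$$
Our lower bounds contradict this relation.

### 2.2. Overview of the results

| Model | Oracle balls exist | Oracle balls do not exist ($n\gtrsim\log p$) |
|---|---|---|
| Gaussian covariance, $0\preceq\theta\preceq\mathrm I$ | always | |
| Gaussian precision, $\kappa^{-1}\mathrm I\preceq\theta\preceq\mathrm I$ | $\kappa$ bounded, or $n\ge64p$ | $\kappa\wedge(p/n)\to\infty$ |
| Ising, zero field, width at most $\lambda$ | $\lambda<1$, or $n\gtrsim p\log p$ in the norm (8.1) | $\lambda\ge1$ and $p\ge n^{12}$ |

The negative results have a common cause. A few groups of strongly dependent variables can be impossible to locate and still create many small pairwise correlations. A large number of weak direct interactions creates the same total amount of correlation. The first model is close to the empty graph and the second is far from it, but the data cannot tell them apart.

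### 2.3. Related work

Estimating the loss on a second subsample is due to Robins and van der Vaart [24]; see also [22]. Frobenius balls with uniform coverage are known for low-rank regression and for some matrix completion models [8, 9]. The rate $p/n$ is known from testing a fixed covariance matrix [6], and our estimator follows [2, 5]. The positive results for Gaussian models combine these tools. Confidence regions for single entries of a sparse, well-conditioned precision matrix are studied in [14].

For Ising models we use the pseudo-likelihood of [4]. Lemma 8.1 develops the variance bound and the Stein method of Chatterjee [10]. Frobenius estimation at any temperature is treated in [11], where related concentration bounds are obtained by conditioning. Testing a fixed Ising model is treated in [12].

It is known that *learning* a graphical model needs neither high temperature [11] nor a bounded condition number [21]. To our knowledge, it was not known that UQ does.

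The lower bounds compare two mixtures with matching moments, as in [19] and in tolerant testing [15]. The relevant moments here are spectral moments, whose estimation is studied in [16]. The comparison uses Le Cam's operator method for compound Poisson laws [18].

### 2.4. Organization of the paper

Section 3 contains the conditions and the construction. The general results are stated in Section 4 and proved in Section 5. Sections 6–8 treat the three models.

## 3. Preliminaries

### 3.1. Notation

We assume $p\ge2$ and $n\ge4$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_1$ for the total mass norm of a signed measure, and $(t)_j=t(t-1)\cdots(t-j+1)$. Constants $c,C>0$ may change from line to line.

For the constructions, the sample is split into four blocks of size $m=\lfloor n/4\rfloor$, numbered $0,1,2,3$.

### 3.2. Conditions

Let $\Theta$ lie in a compact convex set $\bar\Theta$ of a Euclidean space with norm $\|\cdot\|$. Fix constants $0<c_1\le c_2$. The following conditions refer to a given $\theta\in\Theta$.

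**Condition (B1).** There are a continuous function $\mathcal L$ on $\bar\Theta$, computed from block 1, and an event $E$ with $\mathbb P_\theta(E^c)\le c_2/n$, such that for all $\vartheta\in\bar\Theta$,
$$\mathbb E_\theta\big[e^{\mathcal L(\theta)-\mathcal L(\vartheta)}1_E\big]\le e^{-c_1n\|\vartheta-\theta\|^2},\qquad
\mathbb E_\theta\big[e^{\mathcal L(\vartheta)-\mathcal L(\theta)}1_E\big]\le e^{c_2n\|\vartheta-\theta\|^2}.$$

**Condition (B2).** For each $\vartheta\in\bar\Theta$ there is a statistic $U(\vartheta)$, computed from blocks 2 and 3, such that for $1\le M\le n$, with probability at least $1-c_2/M$,
$$c_1\|\vartheta-\theta\|^2-Mp/n\ \le\ U(\vartheta)\ \le\ c_2\|\vartheta-\theta\|^2+Mp/n .$$

### 3.3. Construction of the confidence ball

Let $\Pi$ be the metric projection onto $\bar\Theta$. Let $\mathcal N_I$ be a maximal $(\rho(I)/n)^{1/2}$-separated subset of $\mathbb L_I$. Put
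$$\mathrm{pen}(I,t)=c_1n\|t-\Pi t\|^2+\varkappa\rho(I),\qquad \varkappa=1+\log\sum_{j\ge0}(2j+3)e^{-c_1j^2/4}.$$
Let $(\hat I,\hat t)$ minimize $\mathcal L(\Pi t)+\mathrm{pen}(I,t)$ over $I\in\mathcal I$ and $t\in\mathcal N_I$. Define
$$\hat\theta=\Pi\hat t,\qquad \hat R_M^2=c_1^{-1}\big(U(\hat\theta)+Mp/n\big)_+ .\tag{3.1}$$

## 4. Main results

### 4.1. Confidence ball without EBR

**Theorem 4.1.** *If (B1) and (B2) hold at $\theta$, then the ball (3.1) satisfies (2.1) at $\theta$, with $C$ depending only on $c_1,c_2$.*

The coverage relation uses only (B2). It therefore holds for any center in $\bar\Theta$ computed from block 1.

### 4.2. Comparison of Poisson superpositions

For a finite measure $\nu$, let $\mathrm{CP}(\nu)$ be the law of the sum of the points of a Poisson process with intensity $\nu$. The points will be vectors, or finite point configurations added by superposition.

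**Theorem 4.2.**

*(i) Let $\nu_0,\nu_1$ be finite measures of bounded support in $\mathbb R^d$, and let $\sigma\ge0$. Put*
$$T_j=\int s^{\otimes j}\,d(\nu_1-\nu_0)(s)-1\{j=2\}\,\sigma^2\mathrm I.$$
*Then*
$$\big\|\mathrm N(0,\mathrm I)*\mathrm{CP}(\nu_1)-\mathrm N(0,(1+\sigma^2)\mathrm I)*\mathrm{CP}(\nu_0)\big\|_1^2\le\sum_{j\ge1}\frac{\|T_j\|^2}{j!}.$$

*(ii) Let $\mu$ be a probability measure on a finite set, and let $P$ be the law of a Poisson process with intensity $q\mu$. Consider finitely many types of clusters. A cluster of type $a$ has $t_a$ points, with a symmetric density $Q^a$ with respect to $\mu^{t_a}$ and $j$-point marginal densities $Q^a_j$. Suppose $\nu_l$ assigns intensity $k_{l,a}$ to type $a$, for $l=0,1$. Then*
$$\|P*\mathrm{CP}(\nu_1)-P*\mathrm{CP}(\nu_0)\|_1^2\le\sum_{j\ge1}\frac1{j!\,q^j}\Big\|\sum_a(k_{1,a}-k_{0,a})(t_a)_j\,Q_j^a\Big\|^2_{L_2(\mu^j)}.$$

The norms on the right are computed under pure noise, even though both mixtures may be very far from pure noise. This is what allows lower bounds that exceed $p/n$ by polynomial factors.

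## 5. Proofs

### 5.1. Technical lemmas

**Lemma 5.1.** *Let the parameter space have dimension at most $p^2$, and let $v\ge1$. In each of the following cases, (B1) and (B2) hold with constants depending only on $v$ and, in case (ii), on $\eta$.*

*(i) Each block yields a statistic $Y$ that equals a variable $\tilde Y$ outside an event of probability at most $v/n$, and*
$$\mathbb E_\theta\tilde Y=\theta,\qquad \mathrm{Cov}(\tilde Y)\preceq\frac vn\mathrm I,\qquad
\mathbb E_\theta e^{sn\langle\tilde Y-\theta,\Delta\rangle}\le e^{vs^2n\|\Delta\|^2}$$
*for all $\Delta\in\bar\Theta-\theta$ and $|s|\le1/v$.*

*(ii) The law $\mathbb P_\theta$ has density $\exp\{\langle\theta,\phi\rangle-\Lambda(\theta)\}$, and $v^{-1}\mathrm I\preceq\nabla^2\Lambda\preceq v\mathrm I$ on $\bar\Theta+\eta(\bar\Theta-\bar\Theta)$ for some $\eta\in(0,1/2]$.*

*Proof.* Let $\Psi,\Psi'$ be independent, with mean $\psi$ and covariance at most $(w/n)\mathrm I$. Then
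$$\mathrm{Var}\langle\Psi,\Psi'\rangle\le2w\|\psi\|^2/n+w^2p^2/n^2 .$$
By Chebyshev's inequality,
$$\mathbb P\Big(\big|\langle\Psi,\Psi'\rangle-\|\psi\|^2\big|>\tfrac12\|\psi\|^2+Mp/n\Big)\le(w+w^2)/M.\tag{5.1}$$
Write $\Delta=\vartheta-\theta$.

(i) Take $\mathcal L(\vartheta)=n\|Y-\vartheta\|^2/(8v)$. Then
$$\mathcal L(\vartheta)-\mathcal L(\theta)=\frac n{8v}\big(\|\Delta\|^2-2\langle Y-\theta,\Delta\rangle\big),$$
which gives (B1) with $E=\{Y=\tilde Y\}$. For (B2), let $U(\vartheta)$ be the scalar product of the two copies of $Y-\vartheta$ from blocks 2 and 3, and apply (5.1) to $\tilde Y-\vartheta$.

(ii) Let $\bar\phi$ denote a block average, and take $\mathcal L(\vartheta)=\eta m(\Lambda(\vartheta)-\langle\vartheta,\bar\phi\rangle)$. Then
$$\log\mathbb E_\theta e^{\pm(\mathcal L(\theta)-\mathcal L(\vartheta))}=m\big[\Lambda(\theta\pm\eta\Delta)-\Lambda(\theta)\mp\eta(\Lambda(\vartheta)-\Lambda(\theta))\big].$$
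With the upper sign this is at most $-m\eta(1-\eta)\|\Delta\|^2/(2v)$. With the lower sign it is at most $m\eta v\|\Delta\|^2$. This is (B1).

For (B2), apply (5.1) to $\Psi=\bar\phi-\nabla\Lambda(\vartheta)$. Its mean has norm between $\|\Delta\|/v$ and $v\|\Delta\|$. ∎

**Lemma 5.2.** *Let $\Theta',\Theta''\subseteq\Theta$ be at distance at least $3R>0$. Suppose two priors give mass at least $0.9$ to $\Theta'$ and to $\Theta''$ respectively, and the resulting laws of the sample are within $0.4$ in total variation. Then $\mathcal R(\Theta',\Theta)\ge R$.*

*Proof.* Suppose not, and take a ball as in the definition of $\mathcal R$. Consider the event that it has radius at most $R$ and meets $\Theta'$. Under the first mixture this event has probability at least $0.9\cdot0.8$. On this event the ball misses $\Theta''$, so under the second mixture it has probability at most $0.2$. The difference exceeds $0.4$. ∎

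### 5.2. Proofs of the theorems

*Proof of Theorem 4.1.* Put
$$W=\sum_I\sum_{t\in\mathcal N_I}\exp\Big\{\mathcal L(\theta)-\mathcal L(\Pi t)-\mathrm{pen}(I,t)+\frac{c_1n}2\|\Pi t-\theta\|^2\Big\}.$$
By (B1) and the inequality $\|t-\theta\|^2\le2\|t-\Pi t\|^2+2\|\Pi t-\theta\|^2$,
$$\mathbb E_\theta W1_E\le\sum_Ie^{-\varkappa\rho(I)}\sum_{t\in\mathcal N_I}e^{-c_1n\|t-\theta\|^2/4}.$$
By comparing volumes, at most $(2j+3)^{\rho(I)}$ points of $\mathcal N_I$ lie within $(j+1)(\rho(I)/n)^{1/2}$ of $\theta$. The inner sum is therefore at most
$$\sum_{j\ge0}\big[(2j+3)e^{-c_1j^2/4}\big]^{\rho(I)}\le e^{(\varkappa-1)\rho(I)}.$$
Hence $\mathbb E_\theta W1_E\le1$.

Let $I_o$ attain (1.1), and let $t_o\in\mathcal N_{I_o}$ be nearest to $\theta$. Then $\|t_o-\theta\|\le r(\theta)$, and the same bound holds for $\|\Pi t_o-\theta\|$ and $\|t_o-\Pi t_o\|$. By Markov's inequality, outside an event of probability $2e^{-M}+c_2/n$,
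$$W\le e^M\quad\text{and}\quad\mathcal L(\Pi t_o)-\mathcal L(\theta)\le c_2nr^2(\theta)+M.$$
Comparing $(\hat I,\hat t)$ with $(I_o,t_o)$ now gives
$$\tfrac12c_1n\|\hat\theta-\theta\|^2\le(c_1+c_2+\varkappa)\,nr^2(\theta)+2M .$$
Both relations in (2.1) follow by applying (B2) at $\vartheta=\hat\theta$, conditionally on block 1. ∎

*Proof of Theorem 4.2.* Let $A=\nu_1-\nu_0-(|\nu_1|-|\nu_0|)\delta_0$, where $|\nu|$ is the total mass. Convolution is commutative, so
$$\frac d{ds}\mathrm{CP}\big((1-s)\nu_0+s\nu_1\big)=\mathrm{CP}\big((1-s)\nu_0+s\nu_1\big)*A .$$
Convolution with a probability measure does not increase $\|\cdot\|_1$. Hence, for a base law $P$,
$$\|P*\mathrm{CP}(\nu_1)-P*\mathrm{CP}(\nu_0)\|_1\le\|P*A\|_1\le\Big\|\frac{d(P*A)}{dP}\Big\|_{L_2(P)}.\tag{5.2}$$

(i) The likelihood ratios $L_s$ of $\mathrm N(s,\mathrm I)$ to $P=\mathrm N(0,\mathrm I)$ satisfy
$$\mathbb E(L_s-1)(L_{s'}-1)=\sum_{j\ge1}\langle s,s'\rangle^j/j!.$$
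With (5.2), this proves the claim for $\sigma=0$.

For $\sigma>0$, add to $\nu_0$ the mass $\sigma^2/(2\varepsilon^2)$ at $\pm\varepsilon$ times each basis vector, and let $\varepsilon\to0$. The added second moment is $\sigma^2\mathrm I$, and the contribution of the added higher moments to the series tends to zero. The added compound Poisson law converges weakly to $\mathrm N(0,\sigma^2\mathrm I)$, hence in total variation after convolution with $P$.

(ii) By the multivariate Mecke formula [17, Theorem 4.4], adding a cluster of type $a$ to the Poisson process has likelihood ratio
$$L_a=q^{-t_a}\sum Q^a(y_{i_1},\dots,y_{i_{t_a}}),$$
where the sum runs over ordered tuples of distinct points.

Now $\mathbb EL_aL_b$ is the mean of $L_b$ after a cluster of type $a$ has been added. Sort the tuples in $L_b$ by the number $j$ of points taken from that cluster. This gives
$$\mathbb EL_aL_b=\sum_{j\ge0}\frac{(t_a)_j(t_b)_j}{j!\,q^j}\langle Q_j^a,Q^b_j\rangle .$$
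The density in (5.2) is $\sum_a(k_{1,a}-k_{0,a})(L_a-1)$, and the claim follows. ∎

# Part II. Applications

## 6. Covariance matrix with a projection structure

**Theorem 6.1.** *The model $\mathbb P_\theta=\mathrm N(0,\theta)$, $0\preceq\theta\preceq\mathrm I$, has oracle balls for all $n$ and $p$, with an absolute constant.*

*Proof.* Let $Y$ be the block average of $X_\ell X_\ell^T$. For symmetric $\Delta$, the variable $m\langle Y-\theta,\Delta\rangle$ is a sum of $m$ independent copies of $\sum_i\omega_i(Z_i^2-1)$. Here the $Z_i$ are standard normal, and the $\omega_i$ are the eigenvalues of $\theta^{1/2}\Delta\theta^{1/2}$.

We have $\sum_i\omega_i^2\le\|\Delta\|^2$, and $|\omega_i|\le1$ when $\Delta\in\Theta-\theta$. Also $\log\mathbb Ee^{s(Z_i^2-1)}\le2s^2$ for $|s|\le1/4$. So Lemma 5.1(i) and Theorem 4.1 apply. ∎

**Remark 6.1.** This answers two questions raised in [3] for the Gaussian covariance model: EBR is not needed, and the factor $\log p$ in the noise level can be removed. For example, take the banding structure and suppose $|\theta_{ij}|\le L|i-j|^{-\beta-1}$ for $i\ne j$. The squared radius is then at most of order
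$$\min\{pn^{-(2\beta+1)/(2\beta+2)},\,p^2/n\},$$
which is the minimax rate [7].

## 7. Gaussian graphical model

Let $\mathbb P_\theta=\mathrm N(0,\theta^{-1})$ and $\Theta_\kappa=\{\theta:\kappa^{-1}\mathrm I\preceq\theta\preceq\mathrm I\}$. This is an exponential family with $\Lambda(\theta)=-\frac12\log\det\theta$, and
$$\tfrac12\mathrm I\preceq\nabla^2\Lambda\preceq\tfrac{\kappa^2}2\mathrm I\quad\text{on }\Theta_\kappa.\tag{7.1}$$

### 7.1. Oracle balls

**Theorem 7.1.** *The model $\Theta_\kappa$ has oracle balls for all $n$ and $p$, with a constant depending only on $\kappa$. If $n\ge64p$, the constant can be taken to be absolute.*

*Proof.* The first claim follows from Lemma 5.1(ii) with $\eta=1/(2\kappa)$.

For the second, let $S$ be the block average of $X_\ell X_\ell^T$. Then $S^{-1}=\theta^{1/2}W^{-1}\theta^{1/2}$, where $W=G^TG/m$ and $G$ is a standard Gaussian $m\times p$ matrix. Since $m\ge16p$, the spectrum of $W$ lies in $[1/4,4]$ with probability at least $1-2e^{-m/32}$ [13].

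Let $h(x)=1/((x\vee\frac14)\wedge4)$. By rotation invariance, $\mathbb Eh(W)=b\,\mathrm I$ for a known number $b\in[1/4,4]$. Put
$$Y=S^{-1}/b,\qquad \tilde Y=\theta^{1/2}h(W)\theta^{1/2}/b.$$

The matrix $h(W)$ is a diagonal block of the Lipschitz function $x\mapsto h(x^2)$ applied to the symmetric dilation of $G/\sqrt m$. Such matrix functions are Lipschitz in the Frobenius norm. So $\langle\tilde Y,\Delta\rangle$ is $C\|\Delta\|/\sqrt m$-Lipschitz in $G$. Gaussian concentration verifies the assumptions of Lemma 5.1(i). ∎

### 7.2. Deceptiveness for large condition numbers

Let $\Theta'_\kappa$ consist of those $\theta\in\Theta_\kappa$ with $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{s\mathrm I})\le p/n$ for some $s\in(0,1]$. By (7.1), $\|\theta-s\mathrm I\|^2\le4p/n$ on this set. Thus $r^2\lesssim p/n$ on $\Theta'_\kappa$ whenever some $\mathbb L_I$ with $\rho(I)\lesssim p$ contains the identity.

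Let $\Theta^{\rm sp}$ consist of those $\theta\in\Theta_p$ whose graph has at most $p$ edges.

**Theorem 7.2.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge C\log p$.*

*(i) If $\kappa\wedge(p/n)\ge C$, then*
$$\mathcal R^2(\Theta'_\kappa,\Theta_\kappa)\ge c\,\frac pn\min\big\{\kappa,\ (p/n)^{1/4},\ n\big\}.$$

*(ii) If $\kappa\ge p\ge Cn^2$, then*
$$\mathcal R^2(\Theta^{\rm sp},\Theta_\kappa)\ge c\,\frac pn\min\big\{(p/n^2)^{1/4},\ p^{1/8},\ n\big\}.$$

*(iii) Some estimator satisfies $\sup_{\theta\in\Theta^{\rm sp}}\mathbb E_\theta\|\hat\theta-\theta\|^2\le Cp\log(pn)/n$.*

For $p\ge n^8$, the bound in (ii) has order $p$, the squared diameter of $\Theta_\kappa$.

**The two mixtures.** Take an integer $q$ and numbers $\tau\ge10$, $\alpha>0$, $k_0>0$. Put $\pi=\tau/(q\alpha^2)$ and $k_1=k_0\tau^2$. Assume
$$\pi\le1,\qquad4n\alpha^2\le1,\qquad\alpha^4\le\frac{\tau^2}q\le\frac1{16n},\qquad k_1\le \frac q{10}.\tag{7.2}$$
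We use the following independent variables.

- The vectors $u_j\in\mathbb R^q$ have independent coordinates, equal to $\pm\alpha$ with probability $\pi/2$ each and to $0$ otherwise.
- The vectors $w_j$ are uniform on $\{\pm q^{-1/2}\}^q$.
- The vectors $g_j\in\mathbb R^n$ and the matrix $Z\in\mathbb R^{n\times q}$ are standard Gaussian.
- The counts $N_0,N_1$ are Poisson with means $k_0,k_1$.

Consider the data matrices
$$Y^0=\sqrt{1+\sigma^2}\,Z+\sum_{j\le N_0}v_ju_j^T,\qquad Y^1=Z+\sum_{j\le N_1}g_jw_j^T .$$
For $v\in\mathbb R^n$ write $\tilde v=v1\{\|v\|^2\le4n\}$. Define $a_n\le1$ by $\mathbb E\tilde g_1\tilde g_1^T=a_n\mathrm I$, and set
$$\sigma^2=a_n(k_1-k_0\tau)/q\le1/10.$$

There are two versions of the vectors $v_j$. In the *latent version* they are independent standard Gaussian vectors. In the *hub version*, a further standard Gaussian matrix $H\in\mathbb R^{n\times q}$ is observed under both mixtures, and each $v_j$ is a column of $H$ chosen uniformly at random.

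**Lemma 7.1.** *In the latent version, the total variation distance between the two mixtures is at most*
$$C\big[k_0\tau^3(n/q)^{3/2}+k_0\tau\alpha^2nq^{-1/2}+qe^{-n/2}\big].$$
*In the hub version with $\tau\le\sqrt q/n$, the same bound holds with the additional term $Ck_0\tau n/q$.*

*Proof.* Replacing all $v_j,g_j$ by $\tilde v_j,\tilde g_j$ costs at most $(k_0+k_1)e^{-n/2}$. We then apply Theorem 4.2(i), first in the latent version.

*Orders up to four.* The odd tensors vanish by symmetry, and $T_2=0$ by the choice of $\sigma$. Next,
$$\|T_4\|=\|\mathbb E\tilde g^{\otimes4}\|\cdot\|k_1\mathbb Ew^{\otimes4}-k_0\mathbb Eu^{\otimes4}\|.$$
The first factor is at most $Cn$. In the second factor, the terms built from covariances cancel because $k_1=k_0\tau^2$. What remains is a diagonal tensor of fourth cumulants, with entries at most
$$2k_1/q^2+2k_0\tau\alpha^2/q\le4k_0\tau\alpha^2/q$$
in absolute value. Hence $\|T_4\|\le Ck_0\tau\alpha^2nq^{-1/2}$.

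*Higher orders.* For independent copies, put $x=\langle\tilde v,\tilde v'\rangle$ and $\omega=\langle u,u'\rangle$. Let $b=\tau^2/q$. For $|z|\alpha^2\le1$,
$$\mathbb E\cosh(z\omega)=\big(1+\pi^2(\cosh(z\alpha^2)-1)\big)^q\le e^{bz^2}.\tag{7.3}$$
By (7.2), this applies to $|z|\le4n$ and to $z=b^{-1/2}$.

The left side of (7.3) is a power series in $z^2$ with nonnegative coefficients. For $|z|\le4n$, its part of degree at least six is therefore at most $e(bz^2)^3e^{bz^2}$. Indeed, compare with $z=b^{-1/2}$ when $bz^2\le1$, and use (7.3) directly otherwise.

We have $|x|\le4n$, and $|x|$ is stochastically smaller than $|\mathrm N(0,4n)|$. Since $4nb\le1/4$,
$$\sum_{j\ge6}\frac1{j!}\Big\|\int s^{\otimes j}d\nu_0\Big\|^2=k_0^2\sum_{j\ge6}\frac{\mathbb Ex^j\,\mathbb E\omega^j}{j!}\le Ck_0^2(bn)^3 .$$
The same argument for $\nu_1$ gives $Ck_1^2(n/q)^3$, which is smaller. This proves the first claim.

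*Hub version.* Apply Theorem 4.2(i) conditionally on $H$. The mean of $T_j$ over $H$ is the tensor just treated. Its fluctuation is an average over $q$ independent columns, so by (7.3)
$$\sum_{j\ge1}\frac{\mathbb E\|T_j-\mathbb ET_j\|^2}{j!}\le\frac{k_0^2}q\big(\mathbb E\cosh(4n\omega)-1\big)\le C\Big(\frac{k_0\tau n}q\Big)^2 .$$
The last step uses $n^2b\le1$. ∎

*Proof of Theorem 7.2.* Below, $\varepsilon$ is a small absolute constant, and $C$ is chosen large after $\varepsilon$. In both (i) and (ii) we shall have $k_0$ large and $k_1\le\varepsilon q$.

A $q\times N$ matrix of random signs has all singular values within $C'(\sqrt N+s)$ of $\sqrt q$, with probability at least $1-2e^{-s^2}$ and with $C'$ absolute [26, Theorem 4.6.1]. So, with probability at least $0.99$,

- $N_0\le2k_0$ and $N_1\ge k_1/2$;
- the matrix $\sum_jw_jw_j^T$ has $N_1$ eigenvalues in $[1/4,4]$.

Given $N_1$ and the $w_j$, the rows of $Y^1$ are independent Gaussian vectors. On the event above, their precision matrix lies in $\Theta_5$ and has at least $k_1/2$ eigenvalues not exceeding $4/5$. By the Hoffman–Wielandt inequality, its squared distance from any symmetric matrix with at most $2k_0$ eigenvalues below $9/10$ is at least
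$$(k_1/2-2k_0)/100\ge ck_1.\tag{7.4}$$

(i) Use the latent version with
$$q=p,\qquad \tau=\varepsilon\min\{\kappa,(p/n)^{1/4},n\},\qquad \alpha^2=\tau/p,\qquad k_0=p/(n\tau).$$
Then (7.2) holds, $k_1=\tau p/n$, and the bound of Lemma 7.1 is below $0.4$.

Under the first mixture, the covariance matrix is $(1+\sigma^2)\mathrm I+\sum_ju_ju_j^T$. With probability at least $0.9$, the perturbation has rank at most $2k_0$, trace at most $2p/n$, and operator norm at most $4\tau$. The Kullback–Leibler divergence from $\mathrm N(0,(1+\sigma^2)\mathrm I)$ is at most half this trace. So the precision matrix belongs to $\Theta'_\kappa$ and has at most $2k_0$ eigenvalues below $9/10$. Apply (7.4) and Lemma 5.2.

(ii) Use the hub version with $q=\lfloor p/2\rfloor$, adding an independent standard coordinate if $p$ is odd. Take
$$\alpha^2=\frac{\varepsilon}{n^{1/2}q^{1/4}},\qquad\tau=\min\Big\{\frac{q^{1/2}}n,\ \frac{q^{3/8}}{n^{1/2}},\ q^{1/4}n^{1/2}\Big\},\qquad k_0=\frac{q\alpha^2}{100\tau}.$$
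Substitution verifies (7.2). It also shows that each of
$$k_0\tau^3(n/q)^{3/2},\qquad k_0\tau\alpha^2nq^{-1/2},\qquad k_0\tau n/q$$
is at most $\varepsilon$. Moreover,
$$k_1=\frac\varepsilon{100}\,\frac qn\min\{(q/n^2)^{1/4},\,q^{1/8},\,n\}.$$

Let the observations be the rows of $(Y^l,hH)$, where $h^2=q/4$. Write $\sum_jv_ju_j^T=HB^T$, where each column of $B$ is the sum of the $u_j$ assigned to that column of $H$. Given $B$, the precision matrix under the first mixture is
$$\frac1{1+\sigma^2}\begin{pmatrix}\mathrm I&-B/h\\-B^T/h&B^TB/h^2\end{pmatrix}+\begin{pmatrix}0&0\\0&h^{-2}\mathrm I\end{pmatrix}.$$

The number $d_i$ of vectors $u_j$ with nonzero $i$th coordinate is Poisson with mean $k_0\pi=1/100$. The graph has at most $\sum_i\big(d_i+\binom{d_i}2\big)$ edges, and $\mathbb E\|B\|^2=k_0\tau$. By Markov's inequality, with probability at least $0.95$ there are at most $p$ edges and $\|B\|^2\le q/10$.

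On this event the precision matrix has operator norm at most $2$, and the covariance matrix has operator norm at most $h^2+\|B\|^2+2\le q/2$. After multiplying all data by $\sqrt2$, the parameter lies in $\Theta^{\rm sp}$. Under the second mixture it lies in $\Theta_p$. Apply (7.4) to the upper left blocks, and then Lemma 5.2.

(iii) Take a $(p\sqrt n)^{-1}$-net $\mathcal N\subseteq\Theta^{\rm sp}$ with $\log|\mathcal N|\le Cp\log(pn)$. Let $\mathcal L$ be half the negative log-likelihood of the full sample, and let $\hat\theta$ minimize $\mathcal L$ over $\mathcal N$. By (7.1), the sum
$$W=\sum_{t\in\mathcal N}\exp\{\mathcal L(\theta)-\mathcal L(t)+n\|t-\theta\|^2/16\}$$
has mean at most $|\mathcal N|$. By Jensen's inequality and (7.1) again,
$$\frac n{16}\mathbb E_\theta\|\hat\theta-\theta\|^2\le\log|\mathcal N|+\frac n2\min_{t\in\mathcal N}\mathrm{KL}(\mathbb P_\theta,\mathbb P_t)\le\log|\mathcal N|+1.\qquad∎$$

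**Remark 7.1.** The two theorems do not cover the window $p\asymp n<64p$ with unbounded $\kappa$. If the size requirement concerns only exactly sparse graphs, the range $n\lesssim p\lesssim n^2$ remains open. We do not claim that the exponents in Theorem 7.2 are optimal.

## 8. Ising model

Let $\mathbb P_\theta(x)\propto\exp\{\frac12x^TJx+h^Tx\}$ on $\{\pm1\}^p$, where $J$ is symmetric with zero diagonal. We regard $\theta=(J,h)$ as a $p\times(p+1)$ matrix with rows $\theta_i$, and write $\bar x=(x,1)$. The *width* of $\theta$ is $\max_i\sum_j|\theta_{ij}|$.

Let $\Theta(\lambda)$ be the set of parameters of width at most $\lambda$, and $\Theta^0(\lambda)$ its subset with $h=0$. The *norm of the local fields* is
$$\|\Delta\|_\theta^2=\mathbb E_\theta\|\Delta\bar X\|^2 .\tag{8.1}$$
By Lemma 8.1(i) below, it dominates the Frobenius norm of the interaction part, up to a constant depending on $\lambda$.

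### 8.1. The phase transition

**Theorem 8.1.**

*(i) For $\lambda<1$, the model $\Theta^0(\lambda)$ has oracle balls for all $n$ and $p$, with a constant depending only on $\lambda$.*

*(ii) For every $\lambda>0$ there is $C_\lambda$ such that, if $n\ge C_\lambda p\log p$, the model $\Theta(\lambda)$ has oracle balls with constant $C_\lambda$. Here the norm (8.1) is used both in (1.1) and in (2.1).*

*(iii) Let $\lambda\ge1$, $n\ge C\log p$ and $p\ge n^{12}$. Put $\Theta'=\{\theta\in\Theta^0(1):\|\theta\|_\theta^2\le p/n\}$. Then*
$$\mathcal R^2(\Theta',\Theta^0(\lambda))\ge c\,n^{1/6}\,\frac pn ,$$
*where $c,C$ are absolute constants.*

Every $\mathbb L_I$ contains zero. So if $\min_I\rho(I)\lesssim p$, the oracle rate on $\Theta'$ is $O(p/n)$ in either norm. Consequently $\Theta^0(\lambda)$ has oracle balls for all $n$ and $p$ **if and only if $\lambda<1$**.

### 8.2. Concentration at any temperature

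In Sections 8.2 and 8.3, constants depend only on $\lambda$. Put
$$e_i(x)=x_i-\tanh(\theta_i\bar x),\qquad v_i=\cosh^{-2}(\theta_i\bar x)\in[v_0,1],\qquad v_0=\cosh^{-2}\lambda .$$
Any function decomposes as $g=\mathrm{av}_ig+x_i\partial_ig$, where $\mathrm{av}_ig$ and $\partial_ig$ do not depend on $x_i$. Write $\nabla g=(\partial_ig)_{i\le p}$. Conditioning on the other spins gives
$$\mathbb E[e_ig]=\mathbb E[v_i\partial_ig],\qquad\mathbb E[w\,\mathrm{av}_ig]\le C\,\mathbb E[wg].\tag{8.2}$$
The second relation holds for $g,w\ge0$ with $w$ not depending on $x_i$.

Also $|\partial_ie_j|\le K_{ij}$, where $K_{ij}=1\{i=j\}+|J_{ij}|$ and $\|K\|_{\rm op}\le1+\lambda$.

**Lemma 8.1.** *Let $\theta\in\Theta(\lambda)$ and $a(x)=\Delta x+b$, where the $p\times p$ matrix $\Delta$ has zero diagonal. Put $F=\langle e,a\rangle$ and $D=\mathbb E\|a\|^2$.*

*(i) $\mathrm{Cov}(X)\succeq c\,\mathrm I$. In particular, $\|\Delta\|^2\le CD$.*

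*(ii) $\mathbb EF=0$ and $\mathbb EF^2\le CD$.*

*(iii) If $\Delta$ is symmetric, $\|\Delta\|_{\rm op}\le2\lambda$ and $|\eta|\le c$, then*
$$\mathbb E\exp\{\eta F-C\eta^2\|a\|^2\}\le\exp\{C\eta^2\|\Delta\|^2\}.$$

*Proof.* (i) By (8.2), for any $u\in\mathbb R^p$,
$$\mathbb E\langle u,e\rangle^2\le(1+\lambda)\|u\|^2,\qquad\mathbb E\langle u,e\rangle\langle u,X\rangle\ge v_0\|u\|^2.\tag{8.3}$$
Since $\mathbb Ee=0$, the Cauchy–Schwarz inequality gives (i).

(ii) We have $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\partial_if\,\partial_ig$. Applied to each product $e_ja_j$, this yields
$$\|\nabla F\|\le\|\Delta^Te\|+(1+\lambda)\|a\|+2\lambda\|\Delta\|.\tag{8.4}$$
Since $a_i$ does not depend on $x_i$, (8.2) gives
$$\mathbb E[Fg]=\sum_i\mathbb E[v_ia_i\partial_ig].\tag{8.5}$$
Take $g=1$, and then $g=F$. By (8.3), $\mathbb E\|\Delta^Te\|^2\le C\|\Delta\|^2$. Together with (8.4) and (i), this gives $\mathbb EF^2\le\mathbb E[\|a\|\,\|\nabla F\|]\le CD$.

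(iii) Fix $\gamma\in[0,1]$ and let $G=F-\gamma\|a\|^2$. With $\Delta_i$ the $i$th row of $\Delta$, we have $\partial_i\|a\|^2=2(\Delta a)_i-2x_i\|\Delta_i\|^2$. So (8.4) implies
$$\|\nabla G\|\le C(\|a\|+\|\Delta e\|+\|\Delta\|).$$
For $s\ge0$, let $\mathbb E_s$ denote expectation under the measure tilted by $e^{sG}$. Put $V_s=\mathbb E_s\|a\|^2+\|\Delta\|^2$. Since $|\partial_ie^{sG}|\le s|\partial_iG|\,\mathrm{av}_ie^{sG}$, relations (8.5) and (8.2) give
$$\mathbb E_sF\le Cs\,\mathbb E_s[\|a\|\,\|\nabla G\|]\le Cs\,(V_s+\mathbb E_s\|\Delta e\|^2).\tag{8.6}$$

To bound the last term, write $\|\Delta e\|^2=\sum_ie_iy_i$ with $y=\Delta^2e$. Then $|\partial_iy_i|\le d_i$, where
$$d_i=\sum_j\|\Delta_i\|\|\Delta_j\|K_{ij},\qquad \sum_id_i\le C\|\Delta\|^2,\qquad \|d\|\le C\|\Delta\|.$$
Apply (8.2) to $g=y_ie^{sG}$, using $\partial_ig=\partial_iy_i\,\mathrm{av}_ie^{sG}+\mathrm{av}_iy_i\,\partial_ie^{sG}$ and $|\mathrm{av}_iy_i|\le|y_i|+d_i$. This gives
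$$\mathbb E_s\|\Delta e\|^2\le C\|\Delta\|^2+Cs\,\mathbb E_s\big[(\|\Delta e\|+\|\Delta\|)\|\nabla G\|\big]\le C\|\Delta\|^2+Cs\,(V_s+\mathbb E_s\|\Delta e\|^2).$$
For $s\le c$ it follows that $\mathbb E_s\|\Delta e\|^2\le CV_s$. Then (8.6) becomes $\mathbb E_sF\le C_1sV_s$, with $C_1$ independent of $\gamma$.

For small $\eta>0$, choose $\gamma=C_1\eta$. For $0\le s\le\eta$,
$$\frac d{ds}\log\mathbb Ee^{sG}=\mathbb E_sG\le C_1s\|\Delta\|^2 .$$
Integrate over $[0,\eta]$. For $\eta<0$, replace $a$ by $-a$. ∎

### 8.3. Proofs of the positive claims

*Proof of Theorem 8.1(i).* We verify Lemma 5.1(ii) with $\eta=(1-\lambda)/4$. All parameters involved then have zero field and width at most $(1+\lambda)/2$. The Hessian of $\Lambda$ in direction $\Delta$ is $\mathrm{Var}f$, where $f=\frac12x^T\Delta x$.

The Dobrushin coefficients are at most $|J_{ij}|$. The Poincaré inequality of Wu [27] therefore gives
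$$\mathrm{Var}\,g\le\frac2{1-\lambda}\,\mathbb E\|\nabla g\|^2\quad\text{for every }g.$$
Apply it to $f$, and then to the centered linear functions $\partial_if=(\Delta x)_i$. This gives $\mathrm{Var}f\le C\|\Delta\|^2$.

Conversely, (8.5) with $a=\Delta x$ gives $\mathrm{Cov}(F,f)\ge v_0D$. By Lemma 8.1, $\mathrm{Var}f\ge cD\ge c\|\Delta\|^2$. ∎

*Proof of Theorem 8.1(ii).* We use the following consequence of the matrix Bernstein inequality [25]. Suppose $Z_1,\dots,Z_m$ are i.i.d. in dimension at most $p+1$, with $\|Z_\ell\|^2\le Cp$ and $\|\mathbb EZ_\ell Z_\ell^T\|_{\rm op}\le2$. Then, for fixed $\delta>0$,
$$\mathbb P\Big(\Big\|\frac1m\sum_\ell Z_\ell Z_\ell^T-\mathbb EZ_1Z_1^T\Big\|_{\rm op}>\delta\Big)\le2(p+1)e^{-c_\delta m/p}.\tag{8.7}$$
For $n\ge C_\lambda p\log p$, a union of $O(p)$ such events has probability $O(1/n)$.

*The norm.* Let $\Sigma=\mathbb E\bar X\bar X^T$, and let $S_k$ be its empirical version in block $k$. By Lemma 8.1(i),
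$$\bar X^T\Sigma^{-1}\bar X=1+(X-\mathbb EX)^T\mathrm{Cov}(X)^{-1}(X-\mathbb EX)\le Cp.$$
By (8.7), $\Sigma/2\preceq S_k\preceq2\Sigma$ with probability $1-O(1/n)$.

Condition on a block 0 with this property. We apply Theorem 4.1 in the known Euclidean norm $\|\Delta\|_0^2=\mathrm{tr}(\Delta S_0\Delta^T)$, whose square is within a factor two of (8.1). Below, $\Delta=\vartheta-\theta$.

*Condition (B1).* Let
$$\ell(\vartheta;x)=\sum_i[\log\cosh(\vartheta_i\bar x)-x_i\vartheta_i\bar x].$$
With $a=\Delta\bar x$, Taylor's formula gives
$$\ell(\vartheta;x)-\ell(\theta;x)=-F+R,\qquad \tfrac{v_0}2\|a\|^2\le R\le\tfrac12\|a\|^2 .$$
Let $\mathcal L$ be $\eta$ times the sum of $\ell$ over block 1, and let $E=\{\Sigma/2\preceq S_1\preceq2\Sigma\}$. On $E$, the sum of $\|a\|^2$ over the block lies between $mD/2$ and $2mD$. By Lemma 8.1(iii) and (i), for a small enough constant $\eta$,
$$\mathbb E[e^{\mathcal L(\theta)-\mathcal L(\vartheta)}1_E]\le\exp\{-\eta v_0mD/4+C\eta^2mD\}\le e^{-cmD}.$$
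The second inequality of (B1) follows in the same way.

*Condition (B2).* Let $S_{0,i}$ be $S_0$ without row and column $i$, and put $Z_i=S_{0,i}^{-1/2}\bar X_{-i}$. Let $\Psi=(\Psi_i)_{i\le p}$, where $\Psi_i$ is the average over block 2 of
$$\big(X_i-\tanh(\vartheta_i\bar X)\big)Z_i .$$
Here $X_i$ is the $i$th spin of an observation. Define $\Psi'$ from block 3 in the same way, and put $U(\vartheta)=\langle\Psi,\Psi'\rangle$.

We have $\Psi=\xi-\Gamma$, where $\xi_i$ is the average of $e_iZ_i$ and
$$\Gamma_i=\hat H_iu_i,\qquad u_i=S_{0,i}^{1/2}\Delta_{i,-i}^T,\qquad\sum_i\|u_i\|^2=\|\Delta\|_0^2 .$$
The matrix $\hat H_i$ is the average of $w_iZ_iZ_i^T$, where $w_i\in[v_0,1]$ is a difference quotient of $\tanh$. Its mean $H_i$ has spectrum in $[v_0/2,2]$.

By (8.7), with probability $1-O(1/n)$ we have $\|\hat H_i-H_i\|_{\rm op}\le v_0/8$ for all $i$ and in both blocks. On this event $\|\Gamma_i-H_iu_i\|\le\|H_iu_i\|/4$, and therefore
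$$c\|\Delta\|_0^2\le\langle\Gamma,\Gamma'\rangle\le\|\Gamma\|^2+\|\Gamma'\|^2\le C\|\Delta\|_0^2 .$$

Each linear functional of $\xi$ is an average of variables $F$ as in Lemma 8.1. By part (ii) of that lemma, $\xi\in\mathbb R^{p^2}$ is centered with covariance at most $(C/n)\mathrm I$. By independence of the blocks, the remainder
$$\langle\xi,\xi'\rangle-\langle\xi,\Gamma'\rangle-\langle\xi',\Gamma\rangle$$
has second moment at most $C(p^2/n^2+\|\Delta\|_0^2/n)$ on the above event. Chebyshev's inequality gives (B2). ∎

**Remark 8.1.** The statistic $U$ in this proof is computable in polynomial time and does not involve the partition function. It certifies the accuracy of any estimator with values in $\Theta(\lambda)$ that is computed from independent data.

### 8.4. Deceptiveness at the critical width

*Proof of Theorem 8.1(iii).* We view the data as $p$ columns in $\{\pm1\}^n$, and let $\mu$ be the uniform law on this cube. For a small absolute constant $\varepsilon$, put
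$$q=p/10,\qquad t_0=n^3,\qquad t_1=\lfloor n^{1/3}\rfloor,\qquad\beta^2=\frac{\varepsilon}{n\sqrt{t_1}} .$$
The assumption $n\ge C\log p$ allows us to take $n$ large.

*Critical clusters.* A critical cluster has $t_0$ spins and interactions $J_{ab}=s_as_b/t_0$, with independent random signs $s_a$. Its width is below one.

By the Hubbard–Stratonovich identity, the spins of each observation are conditionally independent with means $s_a\tanh\zeta$. The variable $\zeta$ is drawn anew for each observation, with density proportional to
$$\exp\{-t_0(\zeta^2/2-\log\cosh\zeta)\}.$$
Since $\zeta^2/2-\log\cosh\zeta\asymp\zeta^4\wedge\zeta^2$,
$$\mathbb E\tanh^2\zeta\asymp t_0^{-1/2},\qquad\mathbb P(|\zeta|>n^{-1/2})\le Ce^{-cn}.\tag{8.8}$$
When comparing the mixtures, we condition every $\zeta$ on $|\zeta|\le n^{-1/2}$. This costs at most $Cpne^{-cn}$ in total variation. After conditioning, the pair correlations are $\pm\gamma_0$ with $\gamma_0\asymp t_0^{-1/2}$.

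*Weak clusters.* A weak cluster has $t_1$ spins and independent, uniformly random interactions $J_{ab}=\pm\beta$. Its width is at most $t_1\beta=o(1)$.

Let $\gamma_*$ be its largest absolute pair correlation. From $\mathbb Ex_ax_b=\mathbb Ex_b\tanh((Jx)_a)$ we get
$$\gamma_*\le\beta+t_1\beta\gamma_*+(t_1\beta)^3,$$
so $\gamma_*\le3\beta$. Let $\gamma_1$ be the correlation of the first two spins, regarded as a function of the random interactions. Its law is symmetric.

*The priors.* Put $k_1=q/t_1$, and define $k_0$ by
$$k_0(t_0)_2\gamma_0^2=k_1(t_1)_2\mathbb E\gamma_1^2.\tag{8.9}$$
Then $k_0t_0\le Cqt_1\beta^2$.

Under both priors, take a Poisson($q$) number of isolated spins, a Poisson($k_0$) number of groups of size $t_0$, and a Poisson($k_1$) number of groups of size $t_1$.

- Under the first prior, the large groups are critical clusters and the small groups have no interactions.
- Under the second prior, the small groups are weak clusters and the large groups have no interactions.

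Add isolated spins until there are $p$, and permute the spins at random. If there are already more than $p$ spins, which has probability $o(1)$, set $J=0$.

These last operations act on the configuration of columns by the same Markov kernel under both priors. It therefore suffices to bound the series in Theorem 4.2(ii). With $Q^0,Q^1$ the densities of the critical and weak clusters, this series is
$$\sum_{j\ge1}\frac1{j!\,q^j}\big\|k_0(t_0)_j(Q_j^0-1)-k_1(t_1)_j(Q_j^1-1)\big\|^2_{L_2}.\tag{8.10}$$

*The terms $j\le2$.* A single column is uniform, so the first term vanishes. For two columns $y,y'$,
$$Q_2^l-1=\sum_{r\ge1}(\mathbb E\gamma_l^{2r})\,\chi_{2r},$$
where $\chi_k$ is the $k$th elementary symmetric polynomial in $y_1y_1',\dots,y_ny_n'$. These polynomials are orthogonal, with squared norms $\binom nk$.

The terms with $r=1$ cancel by (8.9). Since $\gamma_0\le\beta$, $|\gamma_1|\le3\beta$ and $n\beta^2=o(1)$, the terms with $r\ge2$ contribute at most
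$$C(t_1n^2\beta^4)^2=C\varepsilon^4$$
to (8.10).

*The terms $j\ge3$.* We claim that $\|Q_j^l\|_{L_2}^2\le C^j$ for $l=0,1$. Let $f,f'$ be the one-observation densities of $j$ spins, relative to the uniform law, under two independent draws of the interactions. Then
$$\|Q_j^l\|_{L_2}^2=\mathbb E\langle f,f'\rangle^n .$$
For a critical cluster, the bound on $\zeta$ gives $\langle f,f'\rangle\le(1+1/n)^j$, which proves the claim.

For a weak cluster, let $g=\sum_{a<b}J_{ab}x_ax_b$ and $\delta=t_1\beta$. Bonami's inequality [23, Theorem 9.21] gives $\|g\|_{L_r}\le r\delta$ for $r\ge2$. Hence
$$\|e^g-1-g\|_{L_2}\le\sum_{r\ge2}\frac{(2r\delta)^r}{r!}\le C\delta^2 .$$
After normalizing and taking marginals, we obtain $f=1+\sum_{a<b\le j}J_{ab}x_ax_b+R$, where $R$ is centered and $\|R\|_{L_2}\le C\delta^2$. It follows that
$$\langle f,f'\rangle^n\le\exp\Big\{n\sum_{a<b\le j}J_{ab}J'_{ab}+Cjn\beta\delta^2+Cn\delta^4\Big\}.$$
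Here $n\beta\delta^2\le1$ and $n\delta^4\le1$. The exponential of the first term has mean at most $\exp(j^2n^2\beta^4)\le e^j$, because $j\le t_1$. This proves the claim.

The terms $j\ge3$ of (8.10) therefore sum to at most
$$\frac{C(k_0^2t_0^6+k_1^2t_1^6)}{q^3}\le\frac{C\big((t_1\beta^2)^2t_0^4+t_1^4\big)}q=o(1),$$
since $t_0^4=n^{12}\le10q$. So the two mixtures are within $0.4$ in total variation.

*Separation.* By (8.8), a critical cluster contributes at most $C\sqrt{t_0}$ to $\|\theta\|_\theta^2$. It contributes at most $1$ to $\|\theta\|^2$. Under the first prior, with probability at least $0.9$,
$$\|\theta\|_\theta^2\le Cqt_1\beta^2/\sqrt{t_0}\le p/n,\qquad\|\theta\|^2\le Cqt_1\beta^2/t_0 .$$
Under the second prior, with probability at least $0.9$,
$$\|\theta\|^2\ge qt_1\beta^2/4\asymp pn^{-5/6}.$$
Lemma 5.2 completes the proof. ∎

**Remark 8.2.** The threshold $\lambda=1$ is exact, but the exponents $12$ and $1/6$ have not been optimized. For $\lambda\ge1$, we do not determine where deceptiveness sets in between $p\asymp n/\log n$ and $p=n^{12}$.
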